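# The Cost of Completeness for Hypergraph Neural Networks with Finite-Precision Sum or Max Pooling

Claude

*Autonomous unpublished manuscript*

## Abstract

Anonymous two-stage hypergraph networks such as UniGNN are limited by the 1-dimensional Generalized Weisfeiler-Leman test (1-GWL). On graphs, the corresponding limit disappears when vertices receive identifiers: polynomially many message bits then suffice to decide isomorphism. We prove that this remedy fails for hypergraphs.

We consider networks that pool finite-precision hyperedge messages by sums or maxima. They may use identifiers, randomness, global communication and unlimited computation. For every sufficiently large rank $r$ and every $n\ge128r$, deciding isomorphism of $r$-uniform $n$-vertex hypergraphs with success probability $2/3$ requires capacity $(n/r)^{\Omega(r)}$. Here capacity is the product of depth, width, precision and $n$. The bound is optimal up to the constant in the exponent, and it becomes $2^{\Theta(n)}$ when the rank is unrestricted. It holds even if the non-isomorphic inputs are promised to differ in the number of pairs of hyperedges that share $r-1$ vertices. In contrast, capacity $O(n^2\log n)$ suffices to match 1-GWL at every rank.

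## 1 Introduction

UniGNN [Huang and Yang, 2021] describes a hypergraph network by two alternating steps: hyperedges read their vertices, and vertices pool the messages of their hyperedges. Its authors proved that anonymous networks of this form are bounded by 1-GWL, and proposed looking for provably stronger ones. Later work built hierarchies of stronger tests and architectures [Zhang et al., 2025; Jiang et al., 2026].

Bounds of Weisfeiler-Leman type depend on every layer treating the vertices symmetrically. Identifiers and random features remove that symmetry. On graphs they make message passing universal [Loukas, 2020a; Abboud et al., 2021], because the vertices can collect the whole adjacency matrix.

A hypergraph may be exponentially larger than its vertex set, so its vertices cannot collect it. This alone does not limit discriminative power. A short random fingerprint distinguishes two labeled hypergraphs of any size, and fingerprints also simulate 1-GWL. The real question is whether a short fingerprint can capture the isomorphism class.

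*Can a two-stage hypergraph network of modest size distinguish all non-isomorphic hypergraphs once it is allowed to break symmetry?*

**Contributions.** We divide the question into three parts.

**Q1.** What information can such a network obtain about its input?

**Q2.** How large must it be to decide isomorphism?

**Q3.** Is the cost caused only by pairs that are hard to tell apart by any method?

Our answers concern networks that pool finite-precision messages by sums or maxima.

**A1.** Such a network is simulated by adaptive *counting queries*, which ask how many hyperedges lie in a chosen family of sets. The number of queries is at most its capacity.

**A2.** For sufficiently large $r$ and $n\ge128r$, the least capacity that decides isomorphism of $r$-uniform hypergraphs with bounded error is $(n/r)^{\Theta(r)}$. No choice of depth avoids this cost.

**A3.** No. In the same range, the lower bound applies to pairs that are separated by one elementary count of hyperedge intersections. Matching 1-GWL costs only $O(n^2\log n)$.

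## 2 Preliminaries

### 2.1 Notations

A hypergraph $H=(V,\mathcal E)$ has vertex set $V=\{1,\dots,n\}$ and a set $\mathcal E$ of non-empty subsets of $V$. There are no repeated hyperedges, weights or features. We write $E_i$ for the hyperedges containing $i$, and $\pi H$ for the image of $H$ under a permutation $\pi$. If every hyperedge has $r$ vertices, then $H$ is *$r$-uniform*, and we set

$$\operatorname{adj}(H)=\#\bigl\{\{e,e'\}\subseteq\mathcal E:\ |e\cap e'|=r-1\bigr\}.$$

### 2.2 Graph Neural Networks

Anonymous message passing is bounded by color refinement [Xu et al., 2019; Morris et al., 2019], and no fixed level of the Weisfeiler-Leman hierarchy is complete [Cai et al., 1992].

For networks with identifiers, the closest result is that of Loukas [2020b]. It gives communication lower bounds for *naming* the isomorphism class of a graph. A randomized network that only *compares* two inputs need not name either class. Aamand et al. [2022] show how much randomization can save: logarithmically many bits per message simulate color refinement. Lower bounds for testing isomorphism by inspecting single edges [Fischer and Matsliah, 2008] do not cover pooling, since one pooled sum can depend on every edge.

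### 2.3 HyperGraph Neural Networks

The 1-GWL test [Böker, 2019; Huang and Yang, 2021] starts with equal vertex labels. In each round, a hyperedge receives the multiset of its vertices' labels, and a vertex is refined by the multiset of its hyperedges' labels.

AllSet [Chien et al., 2022] and ED-HNN [Wang et al., 2023] retain the two stages and use richer messages. Zhang et al. [2025] introduce a strict hierarchy of higher-order GWL tests, and Jiang et al. [2026] classify architectures by the width of the patterns they count. These results describe equivariant architectures. Our lower bound places no symmetry requirement on any layer.

## 3 Pooled Networks: a Framework with Identifiers

A *pooled network* has depth $L$, width $d$, precision $\beta$ and a random seed of arbitrary length. Let $\mathbf s^{l}$ consist of the seed and all values pooled before layer $l$, at all vertices. The layer computes

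$$
\begin{cases}
h^l_{e,i}=\phi^l(e,i,\mathbf s^l)\in\{0,\dots,2^\beta-1\}^d,\\[2pt]
x^l_i=\operatorname{POOL}_{e\in E_i}\,h^l_{e,i}.
\end{cases}\tag{1}
$$

Each coordinate is pooled by an exact sum or a maximum, with empty maximum $0$. The functions $\phi^l$ are arbitrary. The output is an arbitrary function of the seed and the pooled values. The *capacity* is $Lnd\beta$.

**What the model includes.** Means and softmax attention are quotients of sums, and signed messages are handled by an offset. Thus (1) covers UniGCN, UniGAT, UniGIN, UniGCNII and UniSAGE with sum, mean or max aggregation, once the summands are rounded to fixed-point numbers. It also covers identifiers, random features, attention between all vertices, and hyperedge states that persist across layers. Pooling into $k$-tuples of vertices amounts to increasing the width by a factor $n^{k}$ at most.

**What it excludes.** It does not cover infinite-precision messages, direct attention between pairs of hyperedges, or general aggregators over $E_i$ such as an LSTM.

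To compare two hypergraphs, we run (1) on both and let $\mathbf s^l$ contain the pooled values of both. Embedding the inputs separately and comparing the embeddings is a special case. A network is *complete* on a class if, for every pair in the class, it decides isomorphism correctly with probability at least $2/3$.

A *counting query* to $H$ names a family $\mathcal F\subseteq2^V$ and returns $|\mathcal E\cap\mathcal F|$ exactly.

**Proposition 1.** *A pooled network of capacity $C$ can be simulated with at most $C$ adaptive counting queries to each input.*

All proofs are in the appendices.

## 4 How Powerful are Pooled Networks?

### 4.1 Upper Bounds

**Proposition 2.**

1. *A pooled network of capacity $O(n^2\log n)$ decides, with probability at least $2/3$, whether 1-GWL distinguishes two $n$-vertex hypergraphs of arbitrary rank.*
2. *Capacity $r\binom nr$ suffices for completeness on $r$-uniform hypergraphs, and capacity $n2^{n-1}$ suffices on all hypergraphs.*

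The first part uses hashing in the manner of Aamand et al. [2022]. The second copies the input into the vertices.

### 4.2 The Lower Bound

Throughout, $o(1)$ tends to zero as $r\to\infty$, uniformly in $n\ge128r$.

**Theorem 1.** *There are absolute constants $c>0$ and $r_0$ with the following property. For $r\ge r_0$ and $n\ge128r$, there are independent, identically distributed random $r$-uniform hypergraphs $H,H'$ on $n$ vertices, and an independent random permutation $\pi$, such that:*

1. *$\operatorname{adj}(H)\ne\operatorname{adj}(H')$ with probability $1-o(1)$.*
2. *For every randomized algorithm making at most $(n/r)^{cr}$ adaptive counting queries, the output distributions on $(H,\pi H)$ and $(H,H')$ have total variation distance $o(1)$.*

**Corollary 1.** *Let $r\ge r_0$ and $n\ge128r$. Suppose a pooled network on $r$-uniform hypergraphs accepts every isomorphic pair, and rejects every pair with different values of $\operatorname{adj}$, each with probability at least $2/3$. Then its capacity is at least $\frac12(n/r)^{cr}$.*

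*Consequently, the least capacity of a complete pooled network is $(n/r)^{\Theta(r)}$ in this range, and $2^{\Theta(n)}$ on all $n$-vertex hypergraphs.*

The network in Corollary 1 is not asked to compute $\operatorname{adj}$. It only has to be at least as discriminative. The same bound therefore applies to matching any test that determines $\operatorname{adj}$. One example is a single round of color refinement on the line graph weighted by intersection sizes.

**Corollary 2.** *In the setting of Theorem 1, let $f$ be an isomorphism invariant computed by a deterministic pooled network of capacity at most $\frac12(n/r)^{cr}$. Then $f(H)=f(H')$ with probability $1-o(1)$.*

### 4.3 Idea of the Proof

The hypergraph $H$ is a sparse union of independently relabeled orthogonal arrays. A transcript of counting queries imposes integer equations $AH=y$ and $A'\pi H=y'$. We show that these two events are nearly independent, by a local limit theorem for sums of random arrays.

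Two kinds of dependence must be excluded. Real correlation is small because the relevant representations have large dimension. Arithmetic dependence is harder to exclude, because exact counts reveal residues modulo every integer. The main step, Lemma 5, handles all moduli at once. It constructs short integer modifications that change one system of counts in a prescribed way and preserve the other.

Several tools come from earlier work:

- Generating null designs by trades is due to Graver and Jurkat [1973].
- Local limit theorems for designs were developed by Kuperberg et al. [2017]. We combine this approach with Cramér's exponential tilting.
- Refining an integer sketch so that its kernel has short generators is an idea of Gribelyuk et al. [2025].
- The representation bound is the quasirandomness argument of Gowers [2008].
- Nearly disjoint subspaces were used against parity queries by Chattopadhyay et al. [2021].
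- Our pigeonhole arguments are forms of Siegel's lemma.

## 5 Conclusion

With finite-precision sum or max pooling, identifiers and randomness do not make hypergraph networks complete at subexponential capacity. At large rank they cannot even match one simple intersection statistic. A small architecture that matches it must leave model (1), for example by letting hyperedges interact directly.

The constants $c$ and $r_0$ are not optimized, and the theorem says nothing about small ranks such as $3$. The exact exponent remains open, as does the case of general bounded-memory aggregators.

## Appendix A: Proofs

### A.1 Proof for Propositions 1 and 2

Given $\mathbf s^l$, each coordinate of $h^l_{e,i}$ is a known function of $e$. Its sum over $E_i$ takes one counting query per bit. Its maximum takes $\beta$ queries by binary search. This proves Proposition 1.

On the disjoint union of two inputs, 1-GWL stabilizes within $2n$ rounds. In each round, use the seed to assign independent uniform vectors in $\{0,1\}^d$ to all possible hyperedge labels, and sum these vectors at each vertex. Equal multisets of labels give equal sums. Different multisets give equal sums with probability at most $2^{-d}$. A union bound over vertex pairs and rounds shows that $d=O(\log n)$ suffices.

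For part 2, give each vertex one coordinate for each possible incident hyperedge. The pooled values determine the inputs. ∎

### A.2 The Hard Distribution

Let $\ell\ge128$ be the largest power of two not exceeding $n/r$, and let $F$ be the field of order $\ell$. Take $r$ disjoint vertex classes identified with $F$, and leave the other vertices isolated. Our hyperedges are words in $\Omega=F^r$. We identify multisets of words with vectors in $\mathbb Z^\Omega$. The group $G=\operatorname{Alt}(F)^r$ acts on $\Omega$, and $\pi$ is always uniform in $G$.

For a small constant $\varepsilon>0$, put

$$t=\lfloor\varepsilon r\rfloor,\quad K=\binom rt\ell^t,\quad M=\lfloor\ell^{r/4}\rfloor,\quad Q=\lfloor\ell^{t/20}\rfloor,\quad q=\lfloor\sqrt Q\rfloor .$$

A quantity is *moderate* if it is at most $K^{O(1)}$, with an absolute exponent independent of $\varepsilon$. We write $X\lesssim Y$ if $X\le K^{O(1)}Y$. An integer combination is moderate if its coefficients have moderate $\ell_1$-norm.

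Since $K\le M^{O(\varepsilon\log(1/\varepsilon))}$, we can fix $\varepsilon$ so that every moderate quantity below is at most $M^{1/100}$. We then take $r$ large. Note that $\log M=Q^{o(1)}$.

**Trades.** A vector in $\mathbb Z^\Omega$ is *null* if its marginal on every set of fewer than $t$ coordinates is zero.

Let $p\in\{2,3\}$. Choose $t$ *active* coordinates. In each, choose $p$ distinct letters and label them by $\mathbb Z_p$. Fix one letter in every other coordinate. The resulting words are indexed by $z\in\mathbb Z_p^t$. The vector

$$\mathbf 1\Bigl[\sum z_i=0\Bigr]-\mathbf 1\Bigl[\sum z_i=1\Bigr]$$

is a *$p$-trade*. It is null, and its negative is also a $p$-trade.

**Lemma 1.** *Every null vector $x$ is a sum of at most $K\|x\|_1$ 2-trades. If $x$ is a 2-trade, then $3^{t-1}x$ is a sum of at most $4^t$ 3-trades.*

*Proof.* Write the unit vector of a word $e$ as $\bigotimes_i(\mathbf 1_0+y_i)$, where $y_i=\mathbf 1_{e_i}-\mathbf 1_0$. Expand from left to right, and stop expanding a term once it contains $t$ factors $y_i$. There are $\binom rt$ stopped terms, each a 2-trade or zero. Every other term depends on fewer than $t$ letters of $e$, so it cancels in the sum weighted by $x(e)$.

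For the second claim, add a third letter in each active coordinate and regard $x$ as a function on $\mathbb Z_3^t$. For a non-zero linear form $\varphi$, let

$$x_\varphi(z)=\sum_{z':\,\varphi(z')=\varphi(z)}x(z').$$

In the sum of $x_\varphi(z)$ over forms up to sign, the point $z$ is counted $(3^t-1)/2$ times and every other point $(3^{t-1}-1)/2$ times. Since $x$ has total zero, $\sum_\varphi x_\varphi=3^{t-1}x$.

If $\varphi$ omits a coordinate, then $x_\varphi=0$. For each of the at most $2^t$ other forms, $x_\varphi$ is a function of $\varphi(z)$. Its three values have sum zero and total absolute value at most $2^t$. Hence it is a sum of at most $2^t$ 3-trades. ∎

**Lemma 2.** *For every set $S$ of $t$ coordinates, there are sets $B_{S,0},B_{S,1}\subseteq\Omega$ with the following properties.*

1. *All the sets have the same moderate size, and have uniform marginals on any fewer than $t$ coordinates.*
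2. *$B_{S,1}-B_{S,0}$ is a 2-trade with active set $S$.*
3. *$\operatorname{adj}(B_{S,i})=\alpha-i$, where $\alpha$ does not depend on $S$.*

*Proof.* Choose $k$ with $4K<\ell^k\le4K\ell$, and take a uniformly random $k\times r$ matrix over $F$. There are at most $K$ words of weight at most $t$. So, with probability at least $3/4$, any $t$ columns are independent. The probability that some non-trivial combination of rows has weight at most $t+2$ is $\lesssim\ell^{-r}$. Thus there is a linear code $C$ of moderate size with uniform $t$-wise marginals and minimum distance at least $t+3$.

Take a 2-trade $w$ that is active on the first $t$ coordinates and uses the letter $0$ elsewhere. Let $T$ consist of its negative words and one extra word, obtained from a negative word by changing coordinate $t+1$. Put $B_0=T+C$ and $B_1=B_0+w$.

Distinct codewords differ in at least two coordinates beyond $t+1$. Hence $B_0$ is a disjoint union of cosets of $C$, and it avoids the positive words of $w$. Moreover, words belonging to different codewords are never at Hamming distance one. Each translate $T+c$ contains exactly one pair at distance one. Adding $w$ destroys that pair for $c=0$ and creates none. This proves the claims with $\alpha=|C|$. Permute coordinates to obtain the other sets $S$. ∎

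**Pieces.** A *piece* is a triple $g=(h,S,i)$ with $h\in G$, and its *block* is $B_g=hB_{S,i}$. Let $\mathcal P$ be the set of pieces and $\mu$ its uniform measure. The group $G$ acts freely on $\mathcal P$ with at most $2K$ orbits. Therefore, for every piece $g$ and every $\mathcal S\subseteq\mathcal P$,

$$\Pr(\pi g\in\mathcal S)\le2K\mu(\mathcal S).\tag{2}$$

Any difference of two blocks is null. Since $\operatorname{Alt}(F)$ is 2-transitive, every 2-trade is a difference of two blocks.

Draw $M$ independent uniform pieces and let $H$ be the sum of their blocks. The following lemma is proved in Appendix B.

**Lemma 3 (Mixing).** *Let $A,A'$ be $0/1$ matrices with at most $q$ rows and with columns indexed by $\Omega$. If $\Pr(AH=y)$ and $\Pr(A'H=y')$ are at least $e^{-Q}$, then*

$$\Pr(AH=y,\ A'\pi H=y')\ge(1-o(1))\Pr(AH=y)\Pr(A'H=y'),$$

*uniformly in $A,A',y,y'$.*

### A.3 Proof for Theorem 1

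Each word of a random block is uniform in $\Omega$. The expected number of pairs of words from different blocks at distance at most one is therefore $\lesssim M^2\ell^{-r}\le M^{-2}$. With probability $1-o(1)$, the sum $H$ has no repeated hyperedge and

$$\operatorname{adj}(H)=M\alpha-\#\{\text{drawn pieces with }i=1\}.$$

The last count is binomial with parameters $M$ and $1/2$. Two independent copies differ with probability $1-o(1)$, which proves part 1.

For part 2, fix the seed of an algorithm that makes at most $q$ queries, and extend it arbitrarily to multisets. It has at most $M^{O(q)}\le e^{Q/2}$ transcripts on our inputs. Each transcript occurs exactly when the two inputs $X,X'$ satisfy certain equations $AX=y$ and $A'X'=y'$.

On $(H,H')$, the probability of this transcript is $\Pr(AH=y)\Pr(A'H=y')$. Transcripts for which the product is below $e^{-Q}$ have total probability $o(1)$. By Lemma 3, every other transcript is at least $1-o(1)$ times as likely on $(H,\pi H)$. The total variation distance is thus $o(1)$, and it remains so after averaging over the seed.

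Finally, condition $H$ and $H'$ on having no repeated hyperedge. This changes both distributions by $o(1)$. Since $\ell\ge\sqrt{n/r}$, we have $q\ge(n/r)^{cr}$ for an absolute $c>0$. ∎

### A.4 Proof for Corollaries 1 and 2

The network in Corollary 1 accepts $(H,\pi H)$ with probability at least $2/3$. It accepts $(H,H')$ with probability at most $1/3+o(1)$. For large $r_0$, Proposition 1 and Theorem 1 give the lower bound. Proposition 2 gives the upper bounds, and $r=\lfloor n/128\rfloor$ gives the case of unrestricted rank.

For Corollary 2, apply Theorem 1 to the algorithm that compares the two values of $f$. It always finds equality on $(H,\pi H)$. ∎

## Appendix B: Proof for Lemma 3

Append an all-ones row to $A$ and to $A'$. This does not change the events, because the size of $H$ is fixed. Write $a_g=AB_g$ and $a'_g=A'B_g$. Every integer relation among the $a_g$, or among the $a'_g$, now has coefficient sum zero. Set

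$$\delta=M^{-3/4},\qquad R=Q^3.$$

### B.1 Short Relations

A family of vectors *spans* $v$ if $v$ is a signed sum of at most $Q$ of its members, each used at most once.

**Lemma 4.** *Consider integer vectors with at most $2q+2$ coordinates, each of absolute value at most $M$.*

1. *Every finite family has a subfamily of size at most $Q$ that spans all its members.*
2. *If $v_0,\dots,v_k$ are independent and identically distributed, then $v_1,\dots,v_k$ span $v_0$ with probability at least $1-Q/k$.*
3. *A family indexed by $\mathcal S\subseteq\mathcal P$ has a **core** $\mathcal C\subseteq\mathcal S$. This means that $\mu(\mathcal S\setminus\mathcal C)\le Q\delta$, and that after deleting any set of measure at most $\delta$ from $\mathcal C$, the remaining vectors still span all vectors indexed by $\mathcal C$.*

*Proof.* We have $2^Q>(2QM+1)^{2q+2}$. By comparing subset sums, any $Q$ vectors satisfy a non-trivial relation with coefficients in $\{0,\pm1\}$. A maximal subfamily without such a relation proves (1).

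By (1), at most $Q$ of $v_0,\dots,v_k$ fail to be spanned by the others. Symmetry gives (2).

For (3), start with $\mathcal S$. Whenever some deletion of measure at most $\delta$ leaves a current member unspanned, record that member and perform the deletion. No recorded vector is spanned by those recorded later. A relation among $Q$ recorded vectors would contradict this at its earliest non-zero coefficient. So the process stops within $Q$ steps. ∎

### B.2 Changing One System of Counts While Preserving the Other

For $p\in\{2,3\}$, let $k_p$ be the largest integer with $p^{k_p+1}\le\ell-2$. Put $U_p=\mathbb Z_p^{k_pt}$, so that $\ell^{t/2}\le|U_p|\le\ell^t$.

**Lemma 5.** *Every $p$-trade $w$ has a **frame** of $p|U_p|$ trades, chosen independently of $A,A',\pi$, with the following property. With probability at least $1-Q^{-2}$, some moderate integer combination $y$ of the frame satisfies*

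$$Ay=|U_p|\,Aw,\qquad A'\pi y=0.$$

*Proof.* Write $U=U_p$ and $\omega=\exp(2\pi\mathrm i/p)$. In each active coordinate, label $p^{k_p+1}$ letters by $(u_i,z_i)\in\mathbb Z_p^{k_p}\times\mathbb Z_p$, so that the letters of $w$ have labels $(0,z_i)$. For $u\in U$ and $c\in\mathbb Z_p$, let $w(u,c)$ be the trade

$$\mathbf 1\Bigl[\sum z_i=c\Bigr]-\mathbf 1\Bigl[\sum z_i=c+1\Bigr]$$

on the letters whose first labels form $u$. These trades are the frame.

Since $\sum_cw(u,c)=0$, their integer span is a free $\mathbb Z[\omega]$-module with basis $e_u$, where $\omega^ce_u=w(u,c)$ and $e_0=w$.

For $v,b\in U$, the letter permutations $u_i\mapsto u_i+v_i$ and $z_i\mapsto z_i+b_i\cdot u_i$ give $\mathbb Z[\omega]$-linear maps

$$\tau_ve_u=e_{u+v},\qquad \sigma_be_u=\omega^{b\cdot u}e_u.$$

Swapping two unused letters where necessary makes these permutations elements of $G$. We may therefore write $\pi=\pi_0\tau_v\sigma_b$, with $\pi_0,v,b$ independent and uniform. Fix $\pi_0$.

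*Choosing $v$.* Put $f_u=(A'\pi_0e_u,\ A'\pi_0\omega e_u)$. By Lemma 4(2) and Markov's inequality, all but a fraction $2Q^{-3}$ of the elements $v$ have the following property: $Q^4$ independent uniform vectors $f_u$ span $f_v$ with probability at least $1/2$. Fix such a $v$.

Take a random list $J$ of $Q^4(\lceil\log_2|U|\rceil+1)$ elements of $U$. For each $j\in U$, the vectors $f_{v+i-j}$, $i\in J$, fail to span $f_v$ with probability at most $1/(2|U|)$. So one list works for every $j$. We obtain coefficients $\epsilon_{ij}\in\{0,\pm1\}$ such that $A'\pi_0\tau_v$ kills every $\mathbb Z[\omega]$-multiple of

$$\rho_j=e_0-\sum_{i\in J}\epsilon_{ij}e_{i-j}.$$

*Choosing $b$.* For a function $\lambda:U\to\mathbb Z[\omega]$, define

$$y_b=\sum_{j\in U}\lambda(j)\,\omega^{-b\cdot j}\,\sigma_b^{-1}\rho_j.$$

Then $A'\pi_0\tau_v\sigma_by_b=0$. Expanding the definition gives

$$y_b=\hat\lambda(b)e_0-\sum_{i\in J}\omega^{-b\cdot i}m_i,\tag{3}$$

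where

$$\hat\lambda(b)=\sum_j\lambda(j)\omega^{-b\cdot j},\qquad m_i=\sum_j\epsilon_{ij}\lambda(j)e_{i-j}.$$

The essential point is that $m_i$ does not depend on $b$.

Take any $W\subseteq U$ of size $Q^6$, and put $\lambda(j)=\sum_{b\in W}c_b\omega^{b\cdot j}$. The conditions $Am_i=A\omega m_i=0$, for $i\in J$, are at most $(2q+2)|J|\le Q^5$ linear equations in the $c_b$, with moderate integer coefficients. Since $2^{Q^6}>M^{Q^5}$, comparing the vectors $c\in\{0,1\}^W$ gives a non-zero solution $c\in\{0,\pm1\}^W$.

Choose $b$ with $c_b\ne0$. Orthogonality of characters gives $\hat\lambda(b)=c_b|U|$. By (3), the vector $y=c_by_b$ satisfies both required equations. Its coefficients have $\ell_1$-norm at most $|U|Q^6(|J|+1)$.

Every set of $Q^6$ elements thus contains a successful $b$. The total failure probability is at most $2Q^{-3}+Q^6/|U|\le Q^{-2}$. ∎

**Lemma 6.** *Draw $\lceil\sqrt M\rceil$ independent uniform pieces $g_1,g_2,\dots$, independently of $\pi$. The sample determines a set $\mathcal D\subseteq\mathcal P$ that contains it and satisfies:*

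1. *$\Pr(\mathcal D\cap\mathcal S\ne\emptyset)\lesssim\sqrt M\,\mu(\mathcal S)$ for every fixed $\mathcal S\subseteq\mathcal P$.*
2. *With probability $1-o(1)$, for every $j$ there is a moderate $z\in\mathbb Z^{\mathcal D}$ with*
$$\sum_gz_ga_g=a_{g_j}-a_{g_1},\qquad\sum_gz_ga'_{\pi g}=0.$$

*Proof.* For each pair of pieces $g,g'$ and each $p\in\{2,3\}$, use Lemma 1 to write $p^{t-1}(B_g-B_{g'})$ as a moderate sum of $p$-trades. Choose a frame for each of these trades. Using Lemma 1 again, write each member of each frame as a moderate combination of blocks.

Let $\mathcal D(g,g')$ contain $g,g'$ and all pieces used. It has moderate size. Because $G$ acts freely on pairs, we can make all these choices equivariantly. Put $\mathcal D=\bigcup_j\mathcal D(g_j,g_1)$. The law of each pair is $G$-invariant, so (2) proves the first claim.

For each $p$, consider the trades in the expressions for $p^{t-1}(B_{g_j}-B_{g_1})$, over all $j$. Lemma 4(1) selects at most $Q$ of them whose images under $A$ span the images of all of them. This selection does not depend on $\pi$. With probability at least $1-2/Q$, Lemma 5 succeeds for every selected trade.

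For each $j$ and $p$, we then have a moderate combination $y_p$ of blocks from $\mathcal D$ with

$$Ay_p=p^{t-1}|U_p|(a_{g_j}-a_{g_1}),\qquad A'\pi y_p=0.$$

The two multipliers are a moderate power of $2$ and a moderate power of $3$. Bézout's identity, with moderate coefficients, proves the second claim. ∎

### B.3 Removing Arithmetic and Real Correlation

Let $\mathcal C$ be a core of $(a_g)_{g\in\mathcal P}$, and fix $g_0\in\mathcal C$. A *short relation* is a vector $z\in\mathbb Z^{\mathcal C}$ with $\|z\|_1\le M^{1/50}$ and $\sum z_ga_g=0$. Define

$$\Gamma=\mathbb Z^{\mathcal C}\big/\langle g_0,\ \text{all short relations}\rangle .$$

Homomorphisms from $\Gamma$ are the functions on $\mathcal C$ that vanish at $g_0$ and respect short relations. Adding a constant to such a function preserves the latter property.

By Lemma 4(1), the group $\Gamma$ has at most $Q$ generators, and sums of at most $M$ pieces take at most $(2M+1)^Q$ values in it.

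Choose $\xi:\Gamma\to\mathbb R^\nu$, with $\nu\le Q$, whose coordinates form a basis of $\operatorname{Hom}(\Gamma,\mathbb R)$. A non-zero homomorphism is non-constant on $\mathcal C$. We may therefore arrange that

$$Y(g)=\xi(g)-\mathbb E_{\mathcal C}\,\xi$$

has identity covariance on $\mathcal C$. Set $Y=0$ outside $\mathcal C$.

For a unit vector $x$, Chebyshev's inequality gives $|\langle x,Y\rangle|\le\delta^{-1/2}$ outside a set of measure at most $\delta$. The core property then gives, on all of $\mathcal C$,

$$|Y|\le Q\delta^{-1/2}\lesssim M^{3/8}.\tag{4}$$

We write characters of $\Gamma$ additively, as homomorphisms $\theta$ to the circle of angles. Call $\theta$ *small* if it is the reduction of some $\langle x,\xi\rangle$ with $|\langle x,\xi\rangle|\le M^{-1/10}$ on $\mathcal C$. Say that two angles are *close* if their distance is $\lesssim M^{-1/8}$. We use two facts.

**(F1)** *If a random angle $\psi$ satisfies $|\mathbb Ee^{\mathrm i\psi}|\ge1-R/M$, then it is close to a constant outside an event of probability at most $\delta/2$.*

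Indeed, $\mathbb E(1-\cos(\psi-c))\le R/M$ for some $c$. Markov's inequality gives distance $O(\sqrt{R/(\delta M)})$.

**(F2)** *A character that is close to a constant on $\mathcal C$, outside a set of measure at most $\delta$, is small.*

The core property makes it close to that constant on all of $\mathcal C$. It vanishes at $g_0$, so it is everywhere close to zero. Its real representatives have absolute value at most $M^{-1/10}$. They respect short relations exactly, because $M^{1/50}M^{-1/10}<1$.

Define $\mathcal C',\Gamma',\xi',Y'$ from $A'$ in the same way, and put $\mathcal C_\pi=\mathcal C\cap\pi^{-1}\mathcal C'$.

**Lemma 7.** *With probability $1-o(1)$ over $\pi$, the following holds. Whenever characters $\theta$ of $\Gamma$ and $\theta'$ of $\Gamma'$ satisfy*

$$\bigl|\mathbb E_{g\in\mathcal C_\pi}e^{\mathrm i(\theta(g)+\theta'(\pi g))}\bigr|\ge1-R/M,$$

*both are small.*

*Proof.* Let $\mathcal C_*\subseteq\mathcal C_\pi$ be a core of the vectors $(a_g,a'_{\pi g})$. Its complement in $\mathcal P$ has measure at most $3Q\delta$.

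Draw a sample as in Lemma 6. Draw a second, independent sample and apply that lemma to $A',A,\pi^{-1}$, obtaining a set $\mathcal D'$. With probability $1-o(1)$, both samples satisfy Lemma 6(2), and

$$\mathcal D\subseteq\mathcal C_*,\qquad\mathcal D'\subseteq\pi\mathcal C_*.$$

The containments follow from Lemma 6(1), since $\sqrt M\,\delta=M^{-1/4}$.

Let $\mathcal T\subseteq\mathcal C$ consist of the pieces whose vectors $a_g$ are spanned by the first sample. Define $\mathcal T'\subseteq\mathcal C'$ from the second. By Lemma 4(2), their complements in $\mathcal P$ have expected measure $\lesssim M^{-1/2}$. By independence and (2), the complement of $\mathcal T\cup\pi^{-1}\mathcal T'$ has expected measure $\lesssim M^{-1}$. So, with probability $1-o(1)$, both sets have measure at least $0.9$ and

$$\mu\bigl(\mathcal P\setminus(\mathcal T\cup\pi^{-1}\mathcal T')\bigr)\le\delta/2.\tag{5}$$

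Assume all these events, and take $\theta,\theta'$ as in the statement. By (F1), for some constant $c$ the function

$$\psi(g)=\theta(g)+\theta'(\pi g)-c$$

is close to zero on $\mathcal C_\pi\setminus Z$, where $\mu(Z)\le\delta/2$. The core property makes it close to zero on all of $\mathcal C_*$.

The equations of Lemma 6(2) are short relations, and $\sum z_g=0$. Therefore

$$\theta(g_j)-\theta(g_1)=\sum_gz_g\theta(g)=\sum_gz_g\psi(g).$$

Thus $\theta$ is close to a constant on the first sample, and hence on $\mathcal T$. Likewise, $\theta'$ is close to a constant on $\mathcal T'$.

Using $\psi$ once more, we see that $\theta$ is close to a constant on $(\mathcal C\cap\pi^{-1}\mathcal T')\setminus Z$. This set meets $\mathcal T$, so the two constants are close. By (5), the exceptional set for $\theta$ has measure at most $\delta$. Now (F2) shows that $\theta$ is small. The argument for $\theta'$ is symmetric. The conclusion depends only on $\pi$, not on the samples. ∎

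**Lemma 8.** *With probability $1-o(1)$ over $\pi$,*

$$\bigl\|\mathbb E_{g\sim\mu}\,Y(g)Y'(\pi g)^{\mathsf T}\bigr\|_F\le Q^{-7}.$$

*Proof.* Let $f$ be a coordinate of $Y$. Then $\mathbb E_\mu f=0$ and $\mathbb E_\mu f^2\le1$. We first claim that, for every piece $g$ and every set $S$ of fewer than $t$ coordinates,

$$\mathbb E\bigl|\mathbb E[f(hg)\mid h_S]\bigr|\lesssim\delta^{1/2},\tag{6}$$

where $h$ is uniform in $G$ and $h_S$ denotes its components in $S$.

For another piece $g'$, write $B_g-B_{g'}$ as a moderate sum of 2-trades $B_{u_j}-B_{v_j}$. Each trade has an active coordinate outside $S$. In that coordinate, swap its two letters and also swap two unused letters. This gives $\gamma_j\in G$ that negates the trade and is trivial on $S$. Hence

$$z=2g-2g'-\sum_j(u_j-v_j-\gamma_ju_j+\gamma_jv_j)$$

is a moderate relation among blocks, and so is $hz$.

Extend $f$ linearly. We have $f(hz)=0$ unless a piece in $hz$ lies outside $\mathcal C$, an event of probability $\lesssim\delta$. By (2) and Cauchy-Schwarz, $\mathbb E|f(hz)|\lesssim\delta^{1/2}$.

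Given $h_S$, the elements $h$ and $h\gamma_j$ have the same law. It follows that

$$\mathbb E[f(hz)\mid h_S]=2\,\mathbb E[f(hg)-f(hg')\mid h_S].$$

Averaging over uniform $g'$ proves (6).

Now let $f'$ be a coordinate of $Y'$. Identify each orbit $O\subseteq\mathcal P$ with $G$, and write $f_O,f'_O$ for the restrictions. The function $\pi\mapsto\mathbb E_hf_O(h)f'_O(\pi h)$ has $L^2$-norm at most

$$\max_\rho\|\mathbb E_hf_O(h)\rho(h)\|_{\mathrm{op}}\cdot\|f'_O\|_2,$$

where $\rho$ ranges over the irreducible unitary representations of $G$.

If $\rho$ has fewer than $t$ non-trivial tensor factors, (6) shows that the operator norm is $\lesssim\delta^{1/2}$. Otherwise $\dim\rho\ge(\ell-1)^t$, because every non-trivial irreducible representation of $\operatorname{Alt}(\ell)$ has dimension at least $\ell-1$. Plancherel's identity then bounds the operator norm by $(\ell-1)^{-t/2}\|f_O\|_2$.

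Average over orbits and apply Cauchy-Schwarz. Each entry of the matrix in the lemma has $L^2$-norm at most

$$(\ell-1)^{-t/2}+K^{O(1)}\delta^{1/2}\le Q^{-9}.$$

There are at most $Q^2$ entries, so Markov's inequality finishes the proof. ∎

### B.4 A Local Limit Theorem

In this subsection, $\pi$ denotes the usual real constant. Let $\Gamma$ be any finitely generated abelian group, and let the coordinates of $\xi:\Gamma\to\mathbb R^\nu$ form a basis of $\operatorname{Hom}(\Gamma,\mathbb R)$. In the local coordinates $x\mapsto\langle x,\xi\rangle$, the Haar probability measure on the character group has a constant density $c_\xi$. This constant is multiplicative under direct products. Put $\kappa=M^{-1/20}$.

**Lemma 9.** *Let $X$ be a finitely supported random element of $\Gamma$. Put $Y=\xi(X)-\mathbb E\xi(X)$, with covariance $\Sigma$. Assume:*

1. *$\nu\le R$, $|Y|\le M^{2/5}$, and the eigenvalues of $\Sigma$ lie in $[1/2,2]$.*
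2. *Every character $\theta$ with $|\mathbb Ee^{\mathrm i\theta(X)}|\ge1-R/M$ is the reduction of some $\langle x,\xi\rangle$ with $|\langle x,Y\rangle|\le\kappa$ surely.*

*Let $S_m$ be a sum of $m\in[M/2,M]$ independent copies of $X$. For $\gamma\in\Gamma$, put $v=(\xi(\gamma)-m\mathbb E\xi(X))/\sqrt m$. If $|v|^2\le R$, then*

$$\Pr(S_m=\gamma)=(1+o(1))\,\frac{c_\xi(2\pi/m)^{\nu/2}}{\sqrt{\det\Sigma}}\,e^{-v^{\mathsf T}\Sigma^{-1}v/2}+O(e^{-R/4}).$$

*Proof.* A linear change of coordinates reduces to $\Sigma=I$. It changes the bounds on $|Y|$ and $|v|$ by a factor at most $\sqrt2$.

On the event $S_m=\gamma$, the centered summands satisfy $\sum_j\langle v,Y_j\rangle/\sqrt m=|v|^2$. Fourier inversion therefore gives

$$\Pr(S_m=\gamma)=e^{-|v|^2}\int\Bigl(\mathbb E\,e^{\langle v,Y\rangle/\sqrt m+\mathrm i\theta(X)}\Bigr)^m e^{-\mathrm i\theta(\gamma)}\,d\theta.\tag{7}$$

Let

$$\mathcal K=\{x:\ |\langle x,Y\rangle|\le\kappa\sqrt m\text{ surely}\}.$$

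This set contains $v$ and the ball of radius $R$. The map from $x$ to the character $\langle x,\xi\rangle/\sqrt m$ is injective on $\mathcal K$. Indeed, the difference of two lifts of one character takes values in $2\pi\mathbb Z$ and stays within $2\kappa$ of its mean. It therefore has variance zero.

For $x\in\mathcal K$, put $Z=\langle v+\mathrm ix,Y\rangle/\sqrt m$, with the pairing extended bilinearly. Then $\mathbb EZ=0$ and $|Z|\le2\kappa$, so

$$\log\mathbb Ee^Z=\tfrac12\mathbb EZ^2+O(\kappa\,\mathbb E|Z|^2).$$

The corresponding integrand in (7) is

$$(\mathbb Ee^Z)^me^{-\mathrm i\langle x,v\rangle}=\exp\Bigl(\tfrac12|v|^2-\tfrac12|x|^2+O\bigl(\kappa(|v|^2+|x|^2)\bigr)\Bigr).$$

The error term is $o(1)$ for $|x|\le R$. For the rest of $\mathcal K$, use

$$\int_{|x|>R}e^{-|x|^2/3}\,dx\le e^{-R^2/6}(6\pi)^{\nu/2}=o\bigl((2\pi)^{\nu/2}\bigr).$$

Thus $\mathcal K$ contributes the stated main term.

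For every remaining character, assumption 2 gives

$$\min_c\mathbb E\bigl(1-\cos(\theta(X)-c)\bigr)=1-|\mathbb Ee^{\mathrm i\theta(X)}|>R/M.$$

The law tilted by $e^{\langle v,Y\rangle/\sqrt m}$ has density at least $1/2$ relative to the original law. Under the tilted law, the same minimum is at least $R/(2M)$. The integrand is therefore at most $e^{|v|^2/2+o(1)}e^{-R/4}$ in absolute value. These characters contribute $O(e^{-R/4})$ to (7). ∎

### B.5 Completion of the Proof

**Cells.** The *cell* of the $M$ drawn pieces is the pair $(N,\gamma)$, where $N$ is the multiset of pieces outside $\mathcal C$ and $\gamma\in\Gamma$ is the sum of the others. The cell determines $AH$, because $g\mapsto a_g-a_{g_0}$ defines a homomorphism on $\Gamma$.

Put $m=M-|N|$. The probability of the cell is $W(N)\,P_m(\gamma)$, where $P_m$ is the law of a sum of $m$ uniform pieces of $\mathcal C$, and

$$W(N)=\frac{M!}{m!\prod_gN_g!}\,|\mathcal P|^{-|N|}\,\mu(\mathcal C)^m.\tag{8}$$

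Let $v=(\xi(\gamma)-m\mathbb E_{\mathcal C}\xi)/\sqrt m$. Call the cell *typical* if

$$|N|\le M^{1/3},\qquad P_m(\gamma)\ge e^{-R/10},\qquad|v|^2\le R/4.$$

Atypical cells have total probability $o(e^{-Q})$, for the following reasons.

- The binomial variable $|N|$ has mean at most $QM^{1/4}$. It exceeds $M^{1/3}$ with probability at most $2^{-M^{1/3}}$.
- Given $N$, the second condition fails with probability at most $(2M+1)^Qe^{-R/10}$.
- Given $N$ with $|N|\le M^{1/3}$, (4) implies $\mathbb Ee^{\pm Qv_j/4}\le e^{Q^2/16}$ for each coordinate $v_j$. Hence $\Pr(|v_j|>Q/2)\le2e^{-Q^2/16}$. There are at most $Q$ coordinates.

Define cells for $A'$ in the same way. Fix typical cells $(N,\gamma)$ and $(N',\gamma')$. We will show that, for a fraction $1-o(1)$ of the permutations $\pi$, the probability that the drawn pieces have the first cell and their $\pi$-images have the second is at least

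$$(1-o(1))\,W(N)P_m(\gamma)\,W'(N')P'_{m'}(\gamma').\tag{9}$$

**Pieces outside the cores.** By (2), except with probability $\lesssim M^{1/3}\delta$, the multiset $\pi N$ lies in $\mathcal C'$ and $\pi^{-1}N'$ lies in $\mathcal C$. The joint event then consists of two conditions.

First, the drawn pieces outside $\mathcal C_\pi$ form the disjoint union $N\cup\pi^{-1}N'$. Let $W_*$ be the probability of this condition.

Second, for the other $m_*=M-|N|-|N'|$ pieces, the pairs $(g,\pi g)$ sum in $\Gamma\times\Gamma'$ to

$$\gamma_*=\Bigl(\gamma-\sum_{g\in\pi^{-1}N'}g,\ \ \gamma'-\sum_{g\in\pi N}g\Bigr).$$

Let $P_*$ be the conditional probability of this condition.

We have $\mu(\mathcal C_\pi)\ge\mu(\mathcal C)\mu(\mathcal C')-Q^2\delta^2$. Formula (8) and its analogue for $\mathcal C_\pi$ give

$$\frac{W_*}{W(N)W'(N')}\ge(1-2M^{-2/3})^{M^{1/3}}(1-2Q^2\delta^2)^M=1-o(1).\tag{10}$$

**Pieces inside the cores.** Lemma 9 applies to $P_m$ and $P'_{m'}$ by (4), (F1) and (F2). We now apply it to $X=(g,\pi g)$, with $g$ uniform in $\mathcal C_\pi$, and to the map $(\xi,\xi')$. Lemma 7 supplies assumption 2.

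By (2),

$$\mathbb E_\pi\int_{\mathcal C\setminus\mathcal C_\pi}(1+|Y|^2)\,d\mu\lesssim\delta,\qquad \mathbb E_\pi\sum_{g\in\pi^{-1}N'}|Y(g)|\lesssim M^{1/3}.$$

The same estimates hold with the two sides exchanged. Together with Lemma 8 and Markov's inequality, they show that the joint covariance satisfies

$$\|\Sigma-I\|_{\mathrm{op}}=O(Q^{-7})$$

with probability $1-o(1)$. This and (4) supply assumption 1.

The first component of the normalized deviation of $\gamma_*$ is

$$\frac1{\sqrt{m_*}}\Bigl(\sqrt m\,v-\sum_{g\in\pi^{-1}N'}Y(g)-m_*\,\mathbb E_{\mathcal C_\pi}Y\Bigr).$$

By the same estimates, with probability $1-o(1)$ it is within $M^{-1/7}$ of $v$. The second component is likewise within $M^{-1/7}$ of $v'$. Writing $v_*$ for the joint deviation, we obtain $|v_*|^2\le R$ and

$$v_*^{\mathsf T}\Sigma^{-1}v_*=|v|^2+|v'|^2+o(1),\qquad\det\Sigma=1+o(1).$$

The factors $(m/m_*)^{\nu/2}$ and $(m'/m_*)^{\nu'/2}$ are also $1+o(1)$.

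The main term of Lemma 9 for $P_*$ is therefore $1+o(1)$ times the product of the two separate main terms. All additive errors are negligible, since $P_m(\gamma)P'_{m'}(\gamma')\ge e^{-R/5}$. Thus

$$P_*=(1+o(1))\,P_m(\gamma)P'_{m'}(\gamma').$$

Together with (10), this proves (9).

**Summation.** All estimates are uniform over pairs of typical cells. Average over $\pi$, and sum (9) over the typical cells contained in the events $AH=y$ and $A'H=y'$. Both events have probability at least $e^{-Q}$, while the omitted cells have total probability $o(e^{-Q})$. This proves Lemma 3. ∎
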